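# Stationarity of All Limit Points of the Multilevel Trust Region Algorithm, up to the First Degenerate Constraint Block

Claude

*Autonomous unpublished manuscript*

## Abstract

Alexandrov's multilevel algorithm minimizes a function subject to $M$ blocks of equality constraints. It computes a sweep of trust region substeps, each from data at a different point, and judges the result by a merit function with $M$ nested penalty parameters. Her convergence theorem requires all constraint gradients to be uniformly independent, and it gives stationarity along a subsequence. For the same algorithm we prove a theorem that covers the whole sequence and allows rank deficient or inconsistent blocks.

We assume that the model Hessians are bounded, and that the problem functions are bounded and have bounded Lipschitz derivatives on a convex set containing the trial points. Suppose the gradients of the first $r$ blocks are uniformly independent along the iterates, which is no restriction when $r=0$. Then these blocks tend to zero. So does the reduced gradient of the next function in the hierarchy, which is the squared residual of block $r+1$, or the objective if $r=M$. The first $r-1$ penalty parameters stay bounded, although the $r$-th may diverge.

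When all blocks are uniformly independent, starting the last penalty parameter at $\epsilon^{-2}$ gives reduced gradient at most $\epsilon$ and infeasibility at most $\epsilon^2$ within $O(\epsilon^{-2})$ iterations, for every fixed $M$. Under the same condition, the version of the algorithm for nonlinear equations converges Q-quadratically.

# Chapter 1. Preliminaries

Our subject is the limiting behavior of the multilevel trust region algorithm of Alexandrov [1] for

**Problem EQC:**
$$\text{minimize } f(x)\quad\text{subject to } C_1(x)=0,\ \ldots,\ C_M(x)=0,$$

where $f:\Re^n\to\Re$ and the blocks $C_k:\Re^n\to\Re^{m_k}$ are continuously differentiable. The problem of solving the equations alone is called **Problem NLEQ**. No relation between $n$ and the $m_k$ is imposed.

The order of the blocks defines a chain of problems. Put
$$\phi_k=\|C_k\|^2\quad(1\le k\le M),\qquad \phi_{M+1}=f,$$
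and for $0\le r\le M$ consider

**Problem $\mathrm P_r$:**
$$\text{minimize } \phi_{r+1}(x)\quad\text{subject to } C_1(x)=0,\ \ldots,\ C_r(x)=0.$$

Thus $\mathrm P_M$ is Problem EQC, and the others are least squares problems. Let $C_{[r]}$ consist of the first $r$ blocks and let $J_{[r]}$ be its Jacobian. Define
$$h_r(x)=\|C_{[r]}(x)\|,\qquad g_r(x)=\min_\lambda\|\nabla\phi_{r+1}(x)+J_{[r]}(x)^T\lambda\|,\qquad \sigma_r(x)=\min_{\|\lambda\|=1}\|J_{[r]}(x)^T\lambda\|,$$
with $h_0=0$, $g_0=\|\nabla\phi_1\|$ and $\sigma_0=1$. A point is a Karush–Kuhn–Tucker (KKT) point of $\mathrm P_r$ exactly when $h_r=g_r=0$ there.

This chapter describes the results and their background. Chapter 2 recalls the algorithm, Chapter 3 contains the convergence theory, and Chapter 4 gives two examples that mark its limits.

## 1.1 General Introduction

The main result of [1], Theorem 4.3 with Corollary 4.1, is
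$$\liminf_{i\to\infty}\,[h_M(x_i)+g_M(x_i)]=0. \tag{1.1}$$
Its hypotheses include bounded second derivatives, continuous null space bases, and uniform independence of all constraint gradients on a convex set containing the iterates. Statement (1.1) leaves room for nonstationary limit points. If a single block loses rank, the theorem gives no information about any block.

We keep the algorithm and obtain the following results under the boundedness and Lipschitz assumptions of Section 3.2.

1. For every $r$ with $\liminf_i\sigma_r(x_i)>0$,
$$\lim_{i\to\infty}\,[h_r(x_i)+g_r(x_i)]=0$$
(Theorem 3.2). The case $r=M$ replaces the lower limit in (1.1) by a limit. The cases $r<M$ describe the algorithm when the rank hypothesis of [1] fails: it satisfies the regular leading blocks, and it makes the residual of the next block stationary subject to them, whatever the later blocks do.

2. For such $r$, the penalty parameters $\rho_1,\ldots,\rho_{r-1}$ are bounded over the entire run. The bounds in [1] depend on a positive stopping tolerance. Without a tolerance, $\rho_r$ can tend to infinity (Example 4.1).

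3. If $\sigma_M$ is bounded away from zero at the iterates and $\rho_M$ starts at $\epsilon^{-2}$, a point with $h_M\le\epsilon^2$ and $g_M\le\epsilon$ is reached in $O(\epsilon^{-2})$ iterations (Corollary 3.3). The constant depends on $M$, but the exponent does not.

4. For Problem NLEQ with $\liminf_i\sigma_M(x_i)>0$, the merit function eventually accepts every unconstrained Brent sweep, and convergence is Q-quadratic (Corollary 3.4). This answers a question left open in Section 2.2 of [1].

## 1.2 Historical Background

### 1.2.1 Methods That Process the Blocks in Turn

The local methods of Brown [4] and Brent [3] linearize one equation at a time and converge quadratically near a nonsingular root. Their trust region globalization and extension to optimization are developed in [1] and by Alexandrov and Dennis [2]. We know of no conclusion stronger than (1.1) for that algorithm.

Prioritized least squares problems also arise in robotics. Pfeiffer and Kheddar [13] study the global convergence of a different method for them, which keeps a filter for each priority level.

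### 1.2.2 Methods That Linearize at a Single Point

The theory in [1] builds on that of Dennis, El-Alem and Maciel [7], which also concludes with a lower limit. El-Alem [10] removed the regularity assumption for that class and obtained generalized stationarity along a subsequence. Gomes, Maciel and Martínez [12] analyze a related method with nonmonotone penalty parameters.

The closest result to ours is due to Byrd, Gilbert and Nocedal [5]. For a composite step method with one unsquared penalty term, they prove that the whole sequence becomes stationary for the infeasibility, and that it approaches first order optimality unless the constraints degenerate. These are counterparts of our cases $r=0$ and $r=M$. Under regularity their penalty parameter is eventually constant. Here the merit function may change forever even on a regular problem, and the intermediate cases $0<r<M$ have no counterpart with a single block.

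The order of the bound in Corollary 3.3 equals the best known order for first order SQP methods, due to Curtis, O'Neill and Robinson [6]. Dimou and O'Neill [8] obtain a better order in the gradient tolerance by using Lipschitz second derivatives. We do not improve those exponents; our corollary shows that the first order rate is attained when the blocks are processed in turn. Choosing a penalty parameter from the tolerance is familiar from quadratic penalty methods; see [11].

Two devices in our proofs are borrowed. Dividing a merit function by its penalty parameter to retain monotonicity is used in [5], and in a related form in [12]. The passage from a lower limit to a limit by bounding the length of a path goes back to Thomas [15].

## 1.3 Theoretical Background

### 1.3.1 Cauchy Decrease

If a quadratic has gradient $z$ at the origin and Hessian $B$, its Cauchy step in a ball of radius $\delta$ decreases it by at least
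$$\tfrac12\|z\|\min\{\|z\|/\|B\|,\ \delta\}. \tag{1.2}$$

Reference: Powell [14].

### 1.3.2 Linear Algebra

**Lemma 1.1** Let $D(u,B)=\min_\lambda\|u+B^T\lambda\|$. If $\|B^T\lambda\|\ge\sigma\|\lambda\|$ for all $\lambda$, where $\sigma>0$, then
$$D(u',B')\le D(u,B)+\|u-u'\|+\|B-B'\|\,\|u\|/\sigma .$$

**Proof:** For the minimizer $\lambda$ in $D(u,B)$, the vector $-B^T\lambda$ is an orthogonal projection of $u$. Hence $\|\lambda\|\le\|u\|/\sigma$. Use this $\lambda$ to bound $D(u',B')$. □

### 1.3.3 Notation

Norms are Euclidean or spectral, and $\dagger$ denotes the pseudoinverse. We write $J_k$ for the Jacobian of $C_k$, and $C=C_{[M]}$, $J=J_{[M]}$.

A *trial* is one sweep with one radius. *Iteration* $i$ consists of all trials made at $x_i$. The value of $\rho_k$ at the start of iteration $i$ is $\rho_k^i$.

# Chapter 2. The Multilevel Algorithm

## 2.1 The Trial Step

Given $x$ and a radius $\delta$, set $y_0=x$ and $N_0=\Re^n$. Let $\Pi_k$ denote the orthogonal projector onto $N_k$. For $k=1,\ldots,M$, level $k$ uses
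$$b_k=C_k(y_{k-1}),\qquad A_k=J_k(y_{k-1}),\qquad \psi_k(s)=\|b_k+A_ks\|^2,\qquad N_k=N_{k-1}\cap\ker A_k .$$
Level $M+1$ uses
$$\psi_{M+1}(s)=f(y_M)+\nabla f(y_M)^Ts+\tfrac12s^THs,$$
where the symmetric matrix $H$ may change from trial to trial.

At every level put $\gamma_k=\|\Pi_{k-1}\nabla\phi_k(y_{k-1})\|$. Choose a substep with
$$s_k\in N_{k-1},\qquad\|s_k\|\le\delta,\qquad d_k:=\psi_k(0)-\psi_k(s_k)\ge\kappa\gamma_k\min\{\gamma_k,\delta\}, \tag{2.1}$$
and set $y_k=y_{k-1}+s_k$. Here $\kappa>0$ is fixed. By (1.2), a Fraction of Cauchy Decrease gives (2.1) when the model Hessians are bounded.

For $k\le M$ there is one further rule. The *Brent step*
$$s_k^B=-(A_k\Pi_{k-1})^\dagger b_k$$
is the shortest minimizer of $\psi_k$ on $N_{k-1}$, and it is taken whenever $\|s_k^B\|\le\delta$. Consequently
$$\|s_k\|\le\|s_k^B\|,\qquad\text{and}\qquad \gamma_k=0\ \Longrightarrow\ s_k=0\qquad(k\le M). \tag{2.2}$$

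We call level $k\le M$ *exact* if $s_k=s_k^B$ and $\psi_k(s_k)=0$. The trial point is $x_+=y_{M+1}$. We write $T_k=\|s_1\|+\cdots+\|s_k\|$, with $T_0=0$.

## 2.2 The Merit Function and Reductions

For penalty parameters $\rho_1,\ldots,\rho_M\ge1$, put
$$R_k=\rho_1\cdots\rho_k,\qquad w_k=\rho_k\cdots\rho_M=R_M/R_{k-1},$$
with $\rho_0=R_0=w_{M+1}=1$. The merit function is $\Phi=\sum_{k=1}^{M+1}w_k\phi_k$. The partial predicted reductions $p_k$ are defined by
$$q_k=\phi_k(x)-\psi_k(s_k),\qquad p_1=q_1,\qquad p_{k+1}=q_{k+1}+\rho_kp_k .$$
The total reductions are
$$pred=p_{M+1}=\sum_{k=1}^{M+1}w_kq_k,\qquad ared=\Phi(x)-\Phi(x_+).$$

## 2.3 The Statement of the Algorithm

**Algorithm 2.1** Given $x_0$, $\alpha,\beta,\eta\in(0,1)$, $0<\delta_{min}\le\delta_{max}$, and $\rho_1,\ldots,\rho_M\ge1$, do the following for $i=0,1,\ldots$

1. Choose $\delta\in[\delta_{min},\delta_{max}]$.
2. Compute the trial step from $x=x_i$. If $\gamma_1=\cdots=\gamma_{M+1}=0$, stop.
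3. For $k=1,\ldots,M$ in order: if $q_{k+1}+\frac12\rho_kp_k<0$, replace $\rho_k$ by $\beta-2q_{k+1}/p_k$; then compute $p_{k+1}$.
4. If $ared\ge\eta\,pred$, set $x_{i+1}=x_+$. Otherwise replace $\delta$ by $\alpha\delta$ and return to step 2.

Within a trial, penalty parameters refer to their values after step 3. Updates made in rejected trials are kept.

This is Algorithm 3.2 of [1] with zero stopping tolerance and a contraction factor below one. Step 3 is her nested form of the update of El-Alem [9], and step 1 includes her rule for the radius after an accepted step. We use projectors in place of null space bases. Bases whose singular values are bounded above and away from zero only change $\kappa$.

The properties of step 3 that we need are collected next; compare Lemma 3.1 of [1].

**Lemma 2.1** Step 3 is well defined. It changes $\rho_k$ only if $q_{k+1}<0$ and $p_k>0$, and then it raises $\rho_k$. Moreover $p_k\ge0$ and
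$$p_{k+1}\ge\max\{q_{k+1},\tfrac12\rho_kp_k\}\quad(k\le M),\qquad pred\ge2^{-M}w_kp_k\quad(k\le M+1). \tag{2.3}$$

**Proof:** We show by induction on $k\le M$ that $p_k\ge0$, and that $p_k=0$ implies $y_k=x$. For $k=1$ this follows from $p_1=d_1$, (2.1) and (2.2).

Assume it for $k$. If $p_k=0$, then $q_{k+1}=d_{k+1}\ge0$ and $\rho_k$ is unchanged. If $p_k>0$, a change occurs only when $\rho_k<-2q_{k+1}/p_k$, so it is an increase. In every case $q_{k+1}+\frac12\rho_kp_k\ge0$ afterwards, which gives the first inequality in (2.3).

If $k<M$ and $p_{k+1}=0$, then $p_k=0$ and $d_{k+1}=0$, so $y_{k+1}=x$. This completes the induction. The second inequality in (2.3) follows by repeating the first. □

# Chapter 3. Global Convergence Theory

## 3.1 Basic Ingredients of the Proof

The difficulty is that an early substep can cancel the decrease obtained by a later one. A large residual therefore need not give a large predicted reduction, and a penalty parameter can jump when the radius is small. The proof has four parts.

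1. Such cancellation can cause the rejection of a small step only if the radius is comparable to one of the numbers $h_1(x),\ldots,h_r(x)$. The radii tried at $x$ form a geometric sequence, so this happens a bounded number of times.
2. The resulting bound on the radius gives $\rho_k\le K(R_{k-1}\rho_k)^{1/2}$ whenever $\rho_k$, $k<r$, is raised. These parameters are therefore bounded.
3. A rescaled merit function, corrected by a multiple of $1/\rho_r$, decreases throughout the run, even if $\rho_r,\ldots,\rho_M$ diverge.
4. The infeasibility is then $o(\rho_r^{-1/2})$, while the radius at points where $g_r$ is not small is at least of order $\rho_r^{-1/3}$. At those points, substep $r+1$ eventually dominates the earlier substeps.

## 3.2 Assumptions

**A1:** A convex set $\Omega$ contains the points $y_0,\ldots,y_{M+1}$ of every trial.

**A2:** $\nabla f$ and $J$ are Lipschitz continuous on $\Omega$ with constant $L>0$.

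**A3:** $|f|$, $\|\nabla f\|$, $\|C\|$ and $\|J\|$ are at most $G$ on $\Omega$, and $\|H\|\le G$ in every trial.

These assumptions hold throughout the chapter. They imply that every $\nabla\phi_k$ is bounded and Lipschitz on $\Omega$. Adding $G$ to $f$ does not affect the algorithm, so we take $0\le\phi_{M+1}\le2G$.

Fix $r\in\{0,\ldots,M\}$ and $\sigma\in(0,1]$, and call $x$ *regular* if $\sigma_r(x)\ge\sigma$. Regularity will be required only at outer iterates. It places no condition on blocks $r+1,\ldots,M$.

The letters $K$ and $c$ denote positive constants that may change from one occurrence to the next; subscripted constants are fixed. All of them depend only on $M,L,G,\sigma,\alpha,\beta,\eta,\kappa,\delta_{min},\delta_{max}$ and $\rho_1^0,\ldots,\rho_{r-1}^0$. In particular, they do not depend on $\rho_r^0$ or on a tolerance.

Within a trial at $x$ we abbreviate
$$h_k=h_k(x),\qquad v_k=\min\{h_k,\delta\}.$$
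Both are nondecreasing in $k$.

## 3.3 Technical Lemmas

The first lemma transfers regularity from $x$ to the sweep. Put $\tau=\sigma/(2L\sqrt M)$.

**Lemma 3.1** Consider a trial at a regular point $x$.

(a) If $1\le k\le r$ and $T_{k-1}\le\tau$, then
$$\psi_k(s_k^B)=0,\qquad\|s_k^B\|\le2\|b_k\|/\sigma,\qquad d_k\ge\kappa\sigma^2\|b_k\|\min\{\|b_k\|,\delta\}.$$

(b) There is a constant $K_1$ such that $T_k\le K_1v_k$ and $\|b_k\|\le K_1h_k$ for $1\le k\le r$.

(c) $|\gamma_{r+1}-g_r(x)|\le Kh_r$ and $q_{r+1}\ge d_{r+1}-Kh_r$.

**Proof:** (a) Let $A_{[k]}$ be the matrix with row blocks $A_1,\ldots,A_k$. Then
$$\|A_{[k]}-J_{[k]}(x)\|\le\sqrt M\,L\,T_{k-1}\le\sigma/2, \tag{3.1}$$
so $\|A_{[k]}^T\lambda\|\ge\frac\sigma2\|\lambda\|$ for all $\lambda$.

For any $\mu$, the vector $\Pi_{k-1}A_k^T\mu$ has the form $A_k^T\mu+A_{[k-1]}^T\lambda'$. Its norm is therefore at least $\frac\sigma2\|\mu\|$. Thus $A_k\Pi_{k-1}$ is onto, its pseudoinverse has norm at most $2/\sigma$, and
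$$\gamma_k=2\|\Pi_{k-1}A_k^Tb_k\|\ge\sigma\|b_k\|.$$
Now apply (2.1).

(b) We have $\|b_k\|\le h_k+GT_{k-1}$. If $T_{k-1}\le\tau$, then (a) and (2.2) give $\|s_k\|\le2\|b_k\|/\sigma$. Otherwise $\|s_k\|\le\delta_{max}\le(\delta_{max}/\tau)T_{k-1}$. By induction on $k$, both $T_k$ and $\|b_k\|$ are at most $Kh_k$. Also $T_k\le M\delta$.

(c) Both assertions are immediate for $r=0$. For $r\ge1$,
$$\gamma_{r+1}=D(\nabla\phi_{r+1}(y_r),A_{[r]}),\qquad g_r(x)=D(\nabla\phi_{r+1}(x),J_{[r]}(x)).$$
If $T_r\le\tau$, then (3.1) and Lemma 1.1, applied in both directions, bound the difference by $KT_r$. If $T_r>\tau$, the same bound holds because both quantities are bounded. Finally,
$$q_{r+1}-d_{r+1}=\phi_{r+1}(x)-\phi_{r+1}(y_r)\ge-KT_r .$$
Part (b) completes the proof. □

## 3.4 The Behavior of the Model

For $k\le M$ we have $q_k=\|C_k(x)\|^2-\|b_k\|^2+d_k$. The inequality $b^2-a^2\le2b(b-a)$ then gives
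$$q_k\ge d_k-2G\|b_k\|T_{k-1}. \tag{3.2}$$
The next lemma shows that a block keeps a fixed share of its decrease when the earlier blocks are comparatively small.

**Lemma 3.2** There are constants $\theta\in(0,\frac14]$ and $c_0>0$ such that the following hold in every trial at a regular point, for $1\le k\le r$.

(a) If $h_k\le\theta\delta$, then levels $1,\ldots,k$ are exact.

(b) If $v_{k-1}\le\theta v_k$, then $q_k\ge c_0h_kv_k$.

(c) In all cases $p_k\ge cv_k^2$.

**Proof:** Choose $\theta\le\frac14$ so that
$$K_1\theta\delta_{max}\le\tau,\qquad 2K_1\theta\le\sigma,\qquad 8GK_1\theta\le\min\{1,\kappa\sigma^2\}.$$

(a) For $j\le k$, Lemma 3.1(b) gives $T_{j-1}\le K_1\theta\delta\le\tau$. By Lemma 3.1(a), $\psi_j(s_j^B)=0$ and $\|s_j^B\|\le2K_1\theta\delta/\sigma\le\delta$. So the Brent step is taken.

(b) Here $T_{k-1}\le K_1\theta v_k\le\tau$. Since $v_{k-1}<\delta$, we have $h_{k-1}=v_{k-1}\le\theta h_k$. Hence
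$$\|b_k\|\ge h_k-h_{k-1}-GT_{k-1}\ge h_k/2 .$$
By (3.2) and Lemma 3.1(a),
$$q_k\ge\|b_k\|\left(\tfrac12\kappa\sigma^2v_k-2GK_1\theta v_k\right)\ge\tfrac18\kappa\sigma^2h_kv_k .$$

(c) If $v_{k-1}\le\theta v_k$, which always holds for $k=1$, then $p_k\ge q_k\ge c_0v_k^2$. Otherwise (2.3) and induction give $p_k\ge\frac12p_{k-1}\ge\frac12c\,\theta^2v_k^2$. There are at most $M$ induction steps. □

We next estimate the model errors $e_k=\phi_k(x_+)-\psi_k(s_k)$, which satisfy
$$pred-ared=\sum_{k=1}^{M+1}w_ke_k.$$
No regularity is needed here.

**Lemma 3.3** In every trial $e_k\le KT_{M+1}^2$ for all $k$, and $e_k\le KT_{M+1}^4$ if level $k$ is exact. If the trial is rejected, then for $1\le j\le M+1$,
$$p_j\le K_2R_{j-1}\delta^2. \tag{3.3}$$
If in addition levels $1,\ldots,j-1$ are exact, then
$$p_j\le K_2(\delta^2+R_{j-1}\delta^4). \tag{3.4}$$

**Proof:** Write $T=T_{M+1}\le(M+1)\delta$. For $k\le M$, all substeps after $s_k$ lie in $\ker A_k$. Therefore
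$$\|C_k(x_+)-(b_k+A_ks_k)\|\le\tfrac12LT^2 .$$
The vectors $C_k(x_+)$ and $b_k+A_ks_k$ both have norm at most $G$, so $e_k\le GLT^2$. If level $k$ is exact, the second vector is zero and $e_k\le\frac14L^2T^4$. Also $e_{M+1}\le\frac12(L+G)T^2$.

For a rejected trial, (2.3) gives
$$(1-\eta)2^{-M}w_jp_j\le(1-\eta)\,pred<\sum_kw_ke_k .$$
Divide by $w_j$. Since $w_k\le w_j$ for $k\ge j$, and $w_k\le R_{j-1}w_j$ for $k<j$, both estimates follow. □

## 3.5 The Behavior of the Penalty Parameters

To control the penalty parameters, we first bound the radius in terms of them.

**Lemma 3.4** In every trial at a regular point, and for $1\le k\le r$,
$$\delta\ge c\min\{h_k,\ R_{k-1}^{-1/2}\}.$$

**Proof:** We may assume $h_k>0$. Let $R$ be the value of $R_{k-1}$ in the trial under consideration. Put
$$\xi=\min\{\theta,\ \delta_{min},\ c_0/(4K_2)\},\qquad E=\xi\min\{h_k,R^{-1/2}\}.$$
Consider an earlier trial at the same point with radius $\delta'\le E$. That trial was rejected. We claim that
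$$\xi\delta'<h_j<\delta'/\xi\quad\text{for some } j\in\{1,\ldots,k\}. \tag{3.5}$$

Suppose not. Since $h_0=0$ and $h_k\ge\delta'/\xi$, there is then a $j\le k$ with
$$h_{j-1}\le\xi\delta'\qquad\text{and}\qquad h_j\ge\delta'/\xi.$$
In that trial $v_j=\delta'$. By Lemma 3.2, levels $1,\ldots,j-1$ were exact and
$$p_j\ge q_j\ge c_0\delta'^2/\xi\ge4K_2\delta'^2 .$$
The penalty parameters never decrease, so in that trial $R_{j-1}\delta'^2\le RE^2\le1$. Thus (3.4) gives $p_j\le2K_2\delta'^2$. This contradiction proves (3.5).

The numbers $h_j$ are the same in all trials at the given point, and the radii form a geometric sequence with ratio $\alpha$. For each $j$, at most $\nu=1+\lfloor2\log\xi/\log\alpha\rfloor$ of the radii satisfy the inequalities in (3.5). Hence at most $M\nu$ earlier trials have radius at most $E$.

The first radius is at least $\delta_{min}\ge E$, so the first radius not exceeding $E$ is at least $\alpha E$. It follows that $\delta\ge\alpha^{M\nu+1}E$. □

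The bound just proved deteriorates only like the square root of the penalty parameters. This is what allows the next argument to close.

**Lemma 3.5** Let $x_0,\ldots,x_i$ be regular. The following hold in every trial at these points.

(a) $\rho_k\le K$ for $k<r$, and hence $R_r\le K\rho_r$.

(b) $\delta\ge ch_r$ and $p_{r+1}\ge c\rho_rh_r^2$.

(c) If $\rho_r$ is raised, its new value satisfies $\rho_rh_r\le K_3$.

**Proof:** For $r=0$ there is nothing to prove, and we set $K_3=1$. Let $r\ge1$.

(a) Suppose that $\rho_k$ is raised, where $1\le k<r$. Then $q_{k+1}<0$, so Lemma 3.2(b) forces $v_k>\theta v_{k+1}$. By (3.2) and Lemma 3.1(b), $-q_{k+1}\le Kh_{k+1}v_k$. By Lemma 3.2(c), $p_k\ge cv_k^2$. The new value therefore satisfies
$$\rho_k\le1+K\frac{h_{k+1}}{v_k}\le1+K\frac{h_{k+1}}{v_{k+1}}=1+K\max\Big\{1,\frac{h_{k+1}}{\delta}\Big\}.$$
Apply Lemma 3.4 with index $k+1$, and use $h_{k+1}\le G$ and $R_k\ge1$. We obtain
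$$\rho_k\le KR_k^{1/2}=K(R_{k-1}\rho_k)^{1/2},$$
that is, $\rho_k\le K^2R_{k-1}$. Since $R_{k-1}$ never decreases, $\rho_k\le\max\{\rho_k^0,K^2R_{k-1}\}$ in every trial. Induction on $k$ proves (a).

(b) Lemma 3.4, part (a), and $h_r\le G$ give $\delta\ge ch_r$. Thus $v_r\ge ch_r$, and $p_r\ge ch_r^2$ by Lemma 3.2(c). Now use (2.3).

(c) By Lemma 3.1(c), $0<-q_{r+1}\le Kh_r$. Together with $p_r\ge ch_r^2$, this gives $\rho_r\le1+K/h_r$. Multiply by $h_r\le G$. □

We can now define a quantity that decreases even when the merit function changes:
$$W(x;\rho)=\frac{\rho_r}{R_M}\Phi(x)+\frac{K_3^2}{\rho_r}=\sum_{k=1}^{M+1}\frac{\rho_r}{R_{k-1}}\phi_k(x)+\frac{K_3^2}{\rho_r}.$$
Let $W_i=W(x_i;\rho^i)$, and let $\pi_i$ be the value of $p_{r+1}$ in the accepted trial of iteration $i$.

**Lemma 3.6** Let $x_0,\ldots,x_i$ be regular, and suppose that iteration $i$ accepts a step. Then
$$W_i-W_{i+1}\ge c\pi_i,\qquad \pi_i\ge c\rho_r^ih_r(x_i)^2. \tag{3.6}$$
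At every iterate, regular or not,
$$0\le W_i\le\rho_r^ih_r(x_i)^2+K_4. \tag{3.7}$$

**Proof:** For $k\le r$, the coefficient $\rho_r/R_{k-1}$ is at most $\rho_r$. For $k>r$, it is at most one and does not depend on $\rho_r$. Since the $\phi_k$ are nonnegative and bounded, (3.7) follows.

Raising $\rho_j$ with $j\ne r$ increases none of the coefficients, so it does not increase $W$. Suppose that $\rho_r$ is raised from $a$ to $b$. By Lemma 3.5(c), the sum in $W$ grows by at most
$$(b-a)h_r^2\le K_3^2\,\frac{b-a}{b^2}\le\frac{K_3^2}{a}-\frac{K_3^2}{b}.$$
The last term of $W$ falls by the amount on the right. Thus no penalty update increases $W$.

By (2.3), the accepted step lowers $W$ by
$$\frac{\rho_r}{R_M}\,ared\ge\eta2^{-M}\frac{\rho_rw_{r+1}}{R_M}\,\pi_i=\eta2^{-M}\frac{\rho_r}{R_r}\,\pi_i .$$
Parts (a) and (b) of Lemma 3.5 now give (3.6). □

## 3.6 The Trust Region Radius at Nearly Feasible Points

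The next lemma treats an iterate that is nearly feasible for $\mathrm P_r$ but not nearly stationary.

**Lemma 3.7** There are constants $c_1,c_2\in(0,1]$ with the following property. Let $x_0,\ldots,x_i$ be regular, let $\epsilon\in(0,1]$ and $\bar\rho\ge\rho_r^i$, and put
$$\Delta=c_2\min\{\epsilon,\ (\epsilon/\bar\rho)^{1/3}\}.$$
Suppose that $g_r(x_i)\ge\epsilon$ and $h_r(x_i)\le c_1\epsilon\Delta$. Then every trial of iteration $i$ leaves $\rho_r$ unchanged and satisfies
$$\delta\ge\Delta,\qquad p_{r+1}\ge\tfrac18\kappa\epsilon\min\{\epsilon,\delta\}.$$

**Proof:** Consider a trial with $\delta\ge\Delta$ that begins with $\rho_r=\rho_r^i$. Since $\Delta\le\epsilon$, we have $h_r\le c_1\epsilon\min\{\epsilon,\delta\}$.

For a sufficiently small constant $c_1\le\theta$, levels $1,\ldots,r$ are exact by Lemma 3.2(a). Lemma 3.1(c) gives $\gamma_{r+1}\ge\epsilon/2$ and then, with (2.1),
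$$p_{r+1}\ge q_{r+1}\ge\left(\tfrac14\kappa-Kc_1\right)\epsilon\min\{\epsilon,\delta\}\ge\tfrac18\kappa\epsilon\min\{\epsilon,\delta\}.$$
In particular $q_{r+1}>0$, so $\rho_r$ is not raised.

If the trial is rejected, then (3.4) and Lemma 3.5(a) give
$$\epsilon\min\{\epsilon,\delta\}\le K(\delta^2+\bar\rho\delta^4).$$
Either $\delta\ge\epsilon$ or $\epsilon\le K(\delta+\bar\rho\delta^3)$. In both cases
$$\delta\ge c'\min\{\epsilon,(\epsilon/\bar\rho)^{1/3}\},$$
with a constant $c'$ that does not depend on $c_2$.

Take $c_2=\min\{1,\delta_{min},\alpha c'\}$. Then the first radius of the iteration is at least $\Delta$, and so is the radius that follows such a rejected trial. Induction over the trials completes the proof. □

## 3.7 The Algorithm Is Well-Defined

No rank condition is needed for each iteration to end.

**Theorem 3.1** Assume A1–A3. The algorithm stops at an iterate $x$ if and only if $g_0(x)=\cdots=g_M(x)=0$. In that case $x$ is a KKT point of $\mathrm P_r$ for every $r$ with $\sigma_r(x)>0$. Otherwise a step is accepted after finitely many trials.

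**Proof:** By (2.2), if $\gamma_1,\ldots,\gamma_{k-1}$ vanish, then $y_0=\cdots=y_{k-1}=x$ and $\gamma_k=g_{k-1}(x)$. The first assertion follows by induction.

For $k\le r$, the equation $g_{k-1}(x)=0$ says that $2J_k^TC_k+J_{[k-1]}^T\lambda=0$ at $x$ for some $\lambda$. If $\sigma_r(x)>0$, this forces $C_k(x)=0$, which proves the second assertion.

If the algorithm does not stop, let $j$ be the least index with $g:=g_{j-1}(x)>0$. In every trial at $x$ we have $q_k=0$ for $k<j$, and
$$p_j=q_j=d_j\ge\kappa g\min\{g,\delta\}.$$
Thus $R_{j-1}$ does not change during the iteration, and (3.3) rules out rejection once $\delta$ is small enough. □

## 3.8 The Global Convergence Theorem

We now combine the preceding estimates.

**Theorem 3.2** Assume A1–A3, and suppose that Algorithm 2.1 does not stop. Let $r\in\{0,\ldots,M\}$ be any index such that
$$\liminf_{i\to\infty}\sigma_r(x_i)>0;$$
the index $r=0$ always qualifies. Then $\rho_1,\ldots,\rho_{r-1}$ are bounded,
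$$\sum_{i}\rho_r^i\,h_r(x_i)^2<\infty, \tag{3.8}$$
and
$$\lim_{i\to\infty}\,[h_r(x_i)+g_r(x_i)]=0. \tag{3.9}$$

**Proof:** A tail of a run is again a run, with other starting values. We may therefore assume that all iterates are regular for some $\sigma\in(0,1]$.

Lemma 3.5(a) bounds the first $r-1$ parameters. Lemma 3.6 gives $\sum_i\pi_i<\infty$ and hence (3.8). In particular,
$$h_r(x_i)\to0\qquad\text{and}\qquad\rho_r^ih_r(x_i)^3\to0 .$$

Fix $\epsilon\in(0,1]$ and put $\Delta_i=c_2\min\{\epsilon,(\epsilon/\rho_r^i)^{1/3}\}$. The two limits show that there is an $i_0$ with
$$h_r(x_i)\le c_1\epsilon\Delta_i\qquad(i\ge i_0).$$
Lemma 3.7, with $\bar\rho=\rho_r^i$, therefore applies to every $i\ge i_0$ with $g_r(x_i)\ge\epsilon$.

In the accepted trial we have $\|x_{i+1}-x_i\|\le(M+1)\delta$ and $\min\{\epsilon,\delta\}\ge\epsilon\delta/\max\{1,\delta_{max}\}$. So for these $i$,
$$\rho_r^{i+1}=\rho_r^i,\qquad \pi_i\ge c\epsilon\Delta_i,\qquad \pi_i\ge c\epsilon^2\|x_{i+1}-x_i\|. \tag{3.10}$$

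Suppose that $g_r(x_i)\ge\epsilon$ for all large $i$. By (3.10), $\rho_r^i$ and $\Delta_i$ are then eventually constant, and $\pi_i$ is bounded away from zero. This contradicts $\sum_i\pi_i<\infty$. Hence $g_r(x_j)<\epsilon$ for infinitely many $j$.

For $i\ge i_0$, let $j\ge i$ be the first index with $g_r(x_j)<\epsilon$. By (3.10),
$$\|x_j-x_i\|\le K\epsilon^{-2}\sum_{l\ge i}\pi_l .$$
Since $x_j$ is regular, Lemma 1.1 gives
$$g_r(x_i)\le g_r(x_j)+K\|x_j-x_i\|\le\epsilon+K\epsilon^{-2}\sum_{l\ge i}\pi_l .$$
Letting $i\to\infty$ yields $\limsup_ig_r(x_i)\le\epsilon$. As $\epsilon$ was arbitrary, (3.9) follows. □

## 3.9 Corollaries

The first corollary describes every bounded infinite run, with no hypothesis on the rank or the consistency of the constraints.

**Corollary 3.1** Let $f$ and $C$ have locally Lipschitz first derivatives. Suppose that the matrices $H$ are bounded and that the algorithm generates a bounded infinite sequence. Let $r$ be the largest index such that $J_{[r]}$ has full row rank at every limit point, with $r=0$ if there is none. Then every limit point is a KKT point of $\mathrm P_r$.

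**Proof:** All inner iterates lie within $(M+1)\delta_{max}$ of an outer iterate, so A1–A3 hold on a closed ball. By compactness, $\liminf_i\sigma_r(x_i)>0$. The function $h_r$ is continuous, and by Lemma 1.1 so is $g_r$ wherever $\sigma_r>0$. Apply (3.9). □

The second corollary contains the main theorem of [1]. Assumption AO5 there bounds the inverse Gram matrices of the projected block gradients uniformly on $\Omega$. That is, $\|\Pi_{k-1}J_k^T\mu\|\ge c\|\mu\|$, with all matrices evaluated at any $x\in\Omega$.

If $u=J^T\lambda$, applying $\Pi_{M-1}$ bounds the last block of $\lambda$ by $K\|u\|$. Back substitution bounds the other blocks. So the assumptions of [1] imply A1–A3 and $\inf_\Omega\sigma_M>0$.

**Corollary 3.2** Assume A1–A3, and let the run be infinite with $\liminf_i\sigma_M(x_i)>0$. Then (1.1) holds with a limit in place of the lower limit. For every $\epsilon_{tol}>0$, the termination test of [1],
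$$\|C_k(y_{k-1})\|\le\epsilon_{tol}\quad(1\le k\le M),\qquad\|\Pi_M\nabla f(y_M)\|\le\epsilon_{tol},$$
is satisfied in all but finitely many trials.

**Proof:** Use Theorem 3.2 and parts (b) and (c) of Lemma 3.1, with $r=M$. □

The same lemmas give an iteration bound. The starting values of the penalty parameters are free in [1], provided they are at least one, and the bound shows how to use this freedom.

**Corollary 3.3** Assume A1–A3. Let $1\le r\le M$, let $\sigma,\epsilon\in(0,1]$, and let $1\le\rho_r^0\le\epsilon^{-2}$. Within
$$K\epsilon^{-4}/\rho_r^0$$
iterations, the algorithm reaches an iterate at which either $\sigma_r<\sigma$, or
$$h_r\le\epsilon^2\quad\text{and}\quad g_r\le\epsilon. \tag{3.11}$$
Each earlier iteration uses at most $K(1+\log(1/\epsilon))$ trials. Here $K$ depends only on the quantities listed in Section 3.2. In particular, for $\rho_r^0=\epsilon^{-2}$ the iteration bound is $K\epsilon^{-2}$.

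**Proof:** Suppose that $x_0,\ldots,x_{N-1}$ are regular and violate (3.11). By Theorem 3.1, a step is accepted at each of them. Put
$$\Lambda=\max\{1,(K_3/(c_1c_2))^{3/2}\},\qquad\bar\rho=\Lambda\epsilon^{-2},\qquad\zeta=c_1c_2\Lambda^{-1/3}\le1 .$$
With this $\bar\rho$, Lemma 3.7 has $\Delta=c_2\Lambda^{-1/3}\epsilon$ and $c_1\epsilon\Delta=\zeta\epsilon^2$. We prove $\rho_r^i\le\bar\rho$ by induction, and estimate $\pi_i$ at the same time.

**Case 1:** $h_r(x_i)\le\zeta\epsilon^2$. Then $g_r(x_i)>\epsilon$, and Lemma 3.7 applies. The parameter $\rho_r$ is unchanged, all radii are at least $c\epsilon$, and $\pi_i\ge c\epsilon^2\ge c\rho_r^0\epsilon^4$.

**Case 2:** $h_r(x_i)>\zeta\epsilon^2$. By Lemma 3.5, any new value of $\rho_r$ is at most $K_3/(\zeta\epsilon^2)\le\bar\rho$. By the same lemma, all radii are at least $c\epsilon^2$, and $\pi_i\ge c\rho_r^0\epsilon^4$.

The lower bounds on the radii give the bound on the number of trials.

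By (3.6) and (3.7), there is a $c\in(0,1)$ with $W_{i+1}-K_4\le(1-c)(W_i-K_4)$. Hence
$$W_i\le K_4+(1-c)^iG^2\rho_r^0\qquad(i\le N).$$
So $W_i\le K_4+1$ once $i\ge K(1+\log\rho_r^0)$. Each further iteration lowers the nonnegative quantity $W_i$ by at least $c\rho_r^0\epsilon^4$. Therefore
$$N\le K(1+\log\rho_r^0)+K\epsilon^{-4}/\rho_r^0 .$$
Finally, $1+\log\rho_r^0\le\rho_r^0\le\epsilon^{-4}/\rho_r^0$. □

The equation solver, Algorithm 2.2 of [1], is the case of our Algorithm 2.1 in which $f$ is constant, $H=0$, $s_{M+1}=0$ and $\rho_M^0=1$. Theorem 3.2 and Corollary 3.1 apply to it whether or not the system has a solution. In the regular case more is true.

**Corollary 3.4** Assume A1–A3, and let the equation solver generate an infinite sequence with $\liminf_i\sigma_M(x_i)>0$. Then, for all large $i$, the first trial consists of unconstrained Brent steps and is accepted. The iterates converge Q-quadratically to a root of $C$.

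**Proof:** Pass to a tail of regular iterates with $r=M$, and write $t_i=\|C(x_i)\|$. Since $q_{M+1}=0$, the parameter $\rho_M$ is never raised. By Theorem 3.2, all the weights $w_k$ are bounded and $t_i\to0$.

Once $t_i\le\theta\delta_{min}$, all $M$ levels of the first trial are exact by Lemma 3.2(a). Also $T_{M+1}=T_M\le K_1t_i$. Lemmas 3.3 and 3.5(b) give
$$pred-ared\le Kt_i^4,\qquad pred\ge ct_i^2 .$$
So the first trial is accepted for large $i$, and then $t_{i+1}^2=\sum_{k\le M}e_k\le Kt_i^4$.

Eventually $t_{i+1}\le t_i/2$. Since $\|x_{i+1}-x_i\|\le K_1t_i$, the iterates converge to a root $x_*$, and $\|x_i-x_*\|\le2K_1t_i$ for large $i$. As $t_i\le G\|x_i-x_*\|$, we conclude that
$$\|x_{i+1}-x_*\|\le K\|x_i-x_*\|^2. \qquad\square$$

# Chapter 4. Examples and Conclusions

## 4.1 Examples

The first example shows that the list of bounded parameters in Theorem 3.2 cannot be extended to $\rho_r$.

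**Example 4.1** Let $n=M=1$, $f(x)=-x$, $C(x)=e^x-1$, $H=0$ and $x_0>0$. At $x>0$ we have $s_2=0$ and
$$-(1-e^{-x})\le s_1<0.$$
The iterates thus stay in $(0,x_0]$. Theorem 3.2 applies with $r=1$ and gives $x_i\to0$.

In each trial $q_2=-|s_1|$ and $p_1\le2C(x)C'(x)|s_1|$. Step 3 therefore enforces $\rho_1\ge1/(C(x)C'(x))$, and $\rho_1\to\infty$.

The second example shows that stationarity can fail at the next level of the hierarchy, even if the Jacobian has full rank at every iterate.

**Example 4.2** Let $M=1$, $x=(u,v)$, $C(x)=1+u^2$ and $f(x)=v-2u$. Take $H=0$, $\delta_{max}\le1$, $\eta\ge\frac34$ and $0<u_0<1$, and solve the subproblems exactly.

For $0<u<1$ the Brent step has length greater than one. Hence $s_1=(-\delta,0)$, $s_2=(0,-\delta)$, and
$$pred=-\delta+\rho_1p_1,\qquad ared=-\delta+\rho_1[\phi_1(x)-\phi_1(x_+)].$$
Acceptance thus requires $\phi_1(x)-\phi_1(x_+)>\eta p_1$. If $\delta\ge u$, then
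$$p_1=(1+u^2)^2-(1+u^2-2u\delta)^2\ge4u^2,\qquad \phi_1(x)-\phi_1(x_+)\le2u^2+u^4\le3u^2,$$
and the trial is rejected.

It follows that $0<u_{i+1}<u_i$, while $v_i-u_i$ is constant. The run is bounded and infinite, and Theorem 3.2 with $r=0$ gives $u_i\to0$. However,
$$\sigma_1(x_i)=2u_i>0\qquad\text{and}\qquad g_1(x_i)=1\qquad\text{for every } i.$$
The limit minimizes $\|C\|$, but $f$ is not stationary there on the line of minimizers.

## 4.2 Open Questions

- Our constants grow quickly with $M$. We do not know their true dependence on the number of blocks.
- The proofs use exact first derivatives. The finite difference form of the Brent sweep needs a separate analysis.
- For Problem EQC we prove convergence of the residuals. We do not prove convergence of the iterates to a single point, or a fast local rate.

## 4.3 Summary

Under A1–A3, the multilevel algorithm respects the order of its blocks in the limit. Along the whole sequence, it satisfies every uniformly regular leading group of blocks and makes the next function stationary subject to them. When all blocks are uniformly regular, the lower limit in the main theorem of [1] becomes a limit. In that case a suitable starting penalty parameter gives an $O(\epsilon^{-2})$ iteration bound, and the equation solver keeps the quadratic rate of Brent's method.
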